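\documentclass{article}
\usepackage{fullpage,lmodern,natbib,booktabs,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\up}{\textsf{above}}
\newcommand{\dn}{\textsf{below}}
\newcommand{\mypar}[1]{\medskip\noindent{\bf #1:}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Guess and Check for Nonlinear Queries:\\ Near-Nonadaptive Widths after $\sqrt n$ Wrong Guesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guess and Check uses a holdout set to certify confidence intervals that an analyst proposes for adaptively chosen statistical queries. After $f$ wrong guesses, a holdout of size $n$ supports widths of order $\sqrt{f/n}$. We extend its coverage guarantee to all low-sensitivity queries, linear or not, that read up to $n/\mathrm{polylog}$ points, and we reduce the width to $\tO(n^{-1/2}+\sqrt f\,n^{-3/4})$. The first $\sqrt n$ wrong guesses therefore cost only logarithmic factors. The best previous width for these queries, obtained from differential privacy, is $\tO(f^{1/4}n^{-1/2})$; the recent optimal bounds for statistical queries rely on linearity. The same method answers $k$ adaptively chosen $m$-sample estimators that tolerate $\rho$ outliers using $\tO(m+m\sqrt{k/\rho})$ samples. Our main tool is a dimension-free negative-moment inequality for exponential weights over subsamples.
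\end{abstract}

\section{Introduction}

An analyst who consults one dataset many times, and lets earlier answers steer later questions, cannot rely on classical confidence intervals. The \emph{Guess and Check} (GnC) framework of \citet{RRSSTW} restores validity with a holdout set. The analyst proposes an interval by any method, and the holdout either certifies the proposal or replaces it. Their main theorem states that, for statistical queries, all reported intervals are simultaneously correct with high probability. It is proved by a union bound over transcripts, which makes failures expensive. To survive $f$ failed checks at width $\tau\le1/2$, the holdout needs $\Omega(f/\tau^2)$ points, as many as sample splitting would spend on $f$ queries.

Differential privacy lowers this cost to $\tO(\sqrt f/\tau^2)$ \citep{DFHPRRa,DFHPRRb,BNSSSU}. In both bounds, the price of adaptivity multiplies the price $1/\tau^2$ of a single estimate. \citet{GLLMWYZ} recently removed this product for statistical queries, answering $k$ of them with $\tO(1/\tau^2+\sqrt k/\tau)$ samples. Their mechanism learns one weight per sample point, and it uses the fact that each answer is linear in those weights.

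Many statistics are not averages. Examples include the minimum empirical risk over a model class, the optimal cost of a clustering, a Kolmogorov--Smirnov distance, and the fraction of distinct values. After normalization these are \emph{low-sensitivity queries}: functions of $m$ points that move by at most $1/m$ when one point changes. For this class, the best published holdout size that we know of is still $\tO(m+\sqrt f/\tau^2)$.

\paragraph{Contributions}
Our main result (Theorem~\ref{thm:main}) is a GnC mechanism for all low-sensitivity queries. Like the original, it accepts arbitrary guesses and widths, and it needs no advance bound on the number of rounds or failures. Up to logarithmic factors, it keeps answering as long as the holdout size is at least
\begin{equation}\label{eq:N}
N(m,\tau,f)=M+\min\left\{\frac{M^{1/4}\sqrt f}{\tau},\ \ \frac{\sqrt f}{\tau}+\frac{(fm)^{1/3}}{\tau^{4/3}}\right\},
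\qquad M=m+\frac1{\tau^2}.
\end{equation}

The first term of the minimum is the principal contribution. It applies even when a single query reads a $1/\mathrm{polylog}$ fraction of the holdout, and it gives width $\tO(n^{-1/2}+\sqrt f\,n^{-3/4})$. This is the nonadaptive width for every $f\le\sqrt n$, and it improves on $f^{1/4}n^{-1/2}$ throughout $1\ll f\ll n$. The second term covers longer interactions. It ensures that $N=O(m+\sqrt f/\tau^2)$ for all $f\ge1$, and that \eqref{eq:N} agrees with the optimal rate for statistical queries when $m=1$. Table~\ref{tab:comp} shows the case $m=1/\tau^2$, in which one evaluation of a query has standard deviation $O(\tau)$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Queries & Holdout size\\
\midrule
GnC \citep{RRSSTW} & statistical & $f/\tau^2$\\
Sparse vector with \citet{BNSSSU} & low-sensitivity & $\sqrt f/\tau^2$\\
Theorem~\ref{thm:main}, $f\le\tau^{-1}$ & low-sensitivity & $1/\tau^2$\\
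Theorem~\ref{thm:main}, $\tau^{-1}\le f\le\tau^{-3}$ & low-sensitivity & $\sqrt f/\tau^{3/2}$\\
Theorem~\ref{thm:main}, $f\ge\tau^{-3}$ & low-sensitivity & $f^{1/3}/\tau^2+\sqrt f/\tau$\\
\midrule
Lower bound \citep{HU,SU} & statistical & $1/\tau^2+\sqrt f/\tau$\\
\bottomrule
\end{tabular}
\caption{Holdout size for width $\tau$, $f$ wrong guesses and arity $1/\tau^2$, omitting logarithmic factors.}
\label{tab:comp}
\end{table}

We also treat estimators with no sensitivity bound (Theorem~\ref{thm:robust}). If $k$ adaptively chosen $m$-sample estimators each tolerate $\rho$ outliers, then $\tO(m+m\sqrt{k/\rho})$ samples suffice. In particular, $\rho$ such analyses cost about as much as one.

\paragraph{Related Work}
The closest work is that of \citet{GLLMWYZ}. The overall architecture used here is theirs: a hierarchy of reweighted samples, private comparisons between neighbors, and an unweighted anchor at the end. Our main learner instead places weights on \emph{subsamples}, in which every query is linear. The difficulty is that there are $2^m$ subsamples, so the usual regret bound for exponential weights is vacuous until about $m$ updates have occurred. Lemma~\ref{lem:key} replaces this $m$ by the information leaked about the sample.

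\citet{BNSSSU} introduced low-sensitivity queries to adaptive data analysis. Their model allows a query to read all $n$ points, whereas we need a polylogarithmic margin between $m$ and $n$. \citet{FS} answer and verify arbitrary $m$-sample estimators with $\tO(m\sqrt k)$ samples, and \citet{Blanc} obtains a comparable bound by subsampling. The refinements of \citet{JLNRSS} and \citet{SL} improve constants and adapt to the variance, but keep the product form.

Several other ingredients are borrowed. Learning from privately detected mistakes goes back to \citet{RR} and \citet{HR}. Selecting one point from each of $m$ pairs is the setup of \citet{SZ}. Lemma~\ref{lem:key} is a reverse hypercontractive inequality, and it is tensorized in the standard way \citep{MOS}. We combine it with the change of measure used by \citet{RZ} and \citet{XR}. Charging a randomized test for only one of its outcomes is the principle behind the sparse vector and target-charging techniques \citep{CL}.

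\subsection{Preliminaries}

The holdout $X_h$ consists of $n$ independent draws from an unknown distribution $\cD$ on a set $\cX$. To avoid questions of measurability we take $\cX$ to be countable; no bound depends on its size. For a bounded function $H$ on $\cX^m$, write $H(\cD)=\E_{T\sim\cD^m}H(T)$. Call $H$ \emph{$\Delta$-sensitive} if changing one argument changes its value by at most $\Delta$. A \emph{query of arity $m$} is a function $\phi:\cX^m\to[0,1]$. It has \emph{low sensitivity} if it is $(1/m)$-sensitive. Statistical queries are the case $m=1$.

In round $i$ the analyst sends a low-sensitivity query $\phi_i$ of some arity $m_i$, a guess $a_{g,i}$, and a width $\tau_i\in(0,1]$. The mechanism returns a pair $(a_i,\tau_i)$, or the symbol $\bot$, which asserts nothing. The analyst may be randomized and may know $\cD$, so any guess set and guessing heuristic can be regarded as part of the analyst.

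\begin{definition}[Simultaneous Coverage, \citealp{RRSSTW}]
A mechanism has \emph{simultaneous coverage $1-\beta$} if, for every $\cD$ and every analyst, with probability at least $1-\beta$ all returned pairs satisfy $|a_i-\phi_i(\cD)|<\tau_i$.
\end{definition}

\begin{definition}[Wrong Guesses]
The guess in round $i$ is \emph{wrong} if $|a_{g,i}-\phi_i(\cD)|>\tau_i/2$. We write $f_i$ for the number of wrong guesses in rounds $1,\dots,i$.
\end{definition}

A \emph{coin with logit $v$} lands heads with probability $1/(1+e^{-v})$. We write $\clip_I$ for projection onto an interval $I$. The notation $\tO$ hides an absolute constant and a fixed power of the logarithm of the parameters, including the number of queries and $1/\beta$. Further preliminaries appear in Appendix~\ref{app:prelim}.

\section{Threshold tests from reweighted holdouts}\label{sec:tests}

Our mechanism touches the holdout only through the following primitive.

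\begin{definition}[Tester]
Let $\gamma\in(0,1]$ and $1\le F\le k$. An \emph{$(m,\gamma,k,F,\beta)$-tester} receives up to $k$ adaptively chosen pairs $(\phi,y)$, where $\phi$ is a low-sensitivity query of arity $m$ and $y\in\mathbb R$. It replies \up{} or \dn{}, and it stops after its $F$th \up. With probability at least $1-\beta$, it replies to every pair until then, each \up{} satisfies $\phi(\cD)>y-\gamma$, and each \dn{} satisfies $\phi(\cD)<y+\gamma$.
\end{definition}

\mypar{The cascade}
We build testers from a cascade of independent samples. A \emph{run} of the cascade receives nonempty finite families $\Psi$ of $\Delta$-sensitive queries of arity $m$, with at most $Q$ queries in total. Its other parameters are an accuracy $\alpha\in(0,1]$ and a budget $B\in\{1,2,4,\dots\}$ with $B\le2Q$. Set
\begin{equation}\label{eq:params}
L=\log_2B+2,\quad B_j=2^{1-j}B,\quad \theta=\frac{\alpha}{3L},\quad r=\frac{\theta}{128L^2},\quad
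\ell=\ln\frac{256L^2Q^4}{r\beta},\quad \lambda=\frac\ell\theta .
\end{equation}
Levels $1,\dots,L$ hold disjoint data, and level $j$ assigns a prediction $P_j(\psi)\in[0,1]$ to each query $\psi$. Level $L$ is the \emph{anchor}. It predicts the average of $\psi$ over $\lceil2\ell\min\{1,m\Delta^2\}/\theta^2\rceil$ disjoint $m$-tuples. Each level $j<L$ is a \emph{learner}, whose predictions change when it receives an update $(\psi,s)$ with $s=\pm1$. It may receive at most $B_j$ updates; note that $B_{L-1}=1$. \emph{Link $j$} joins levels $j$ and $j+1$. For a query $\psi$, write
\[
e_j=\psi(\cD)-P_j(\psi),\qquad d_j=P_{j+1}(\psi)-P_j(\psi)=e_j-e_{j+1},\qquad \bar d_j=\clip_{[-3\theta,3\theta]}(d_j).
\]

On receiving $\Psi$, the run calls Algorithm~\ref{alg:settle}. It then tosses one \emph{read coin}, whose logit is a function of $(P_1(\psi))_{\psi\in\Psi}$ to be specified, and replies \up{} on heads and \dn{} on tails. It stops after $F$ read coins have landed heads.

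\begin{algorithm}[ht]
\caption{Settle$(\Psi)$}\label{alg:settle}
\begin{algorithmic}
\FOR{each $\psi\in\Psi$}
\FOR{$j=L-1$ down to $1$}
\STATE Toss an \emph{alarm coin} with logit $\lambda(|d_j|-2\theta)$
\IF{it lands heads (we call what follows a \emph{repair at link $j$})}
\STATE Draw an integer $J\ge j$ with $\Pr[J\ge i]=2^{j-i}$ for $i\ge j$
\STATE For $i=j,\dots,\min\{J,L-1\}$, toss a \emph{direction coin} $s_i\in\{\pm1\}$ with mean $\bar d_i/(6\theta)$
\STATE Then send the update $(\psi,s_i)$ to each of these levels $i$
\STATE \textbf{if} some level $i$ has now received $B_i$ updates \textbf{then} abort the run \textbf{else} restart Settle$(\Psi)$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{regret} of level $j$ is $R_j=\sum s\,e_j$, summed over its updates, with $e_j$ evaluated just before each update. A coin \emph{errs} if it lands heads with logit at most $-\ell$, or tails with logit at least $\ell$. Let $\cE$ be the event that no alarm or read coin errs and that $|e_L|\le\theta/2$ for every submitted query. The next lemma, proved in Appendix~\ref{app:cascade}, reduces our task to bounding regret in expectation.

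\begin{lemma}\label{lem:cascade}
For any learners and any analyst, the following hold.
\begin{enumerate}
\item[(a)] $\Pr[\cE^c]\le\xi:=r\beta/(32LQ^2)$. On $\cE$, whenever Settle$(\Psi)$ returns, $|e_1|\le\alpha-\theta$ for all $\psi\in\Psi$.
\item[(b)] If $\E R_j\le rB_j$ for all $j<L$, then the probability that some level exhausts its budget is at most $1/4$.
\end{enumerate}
\end{lemma}

\mypar{Weights on subsamples}
A \emph{group} $Z=(Z_{b,0},Z_{b,1})_{b\le m}$ consists of $m$ pairs of sample points. Each $\sigma\in\{0,1\}^m$ selects a subsample $Z_\sigma=(Z_{b,\sigma_b})_{b\le m}$. For a bounded function $H$ on $\cX^m$, define
\[
\langle\psi\rangle_{H,Z}=\frac{\sum_\sigma\psi(Z_\sigma)e^{H(Z_\sigma)}}{\sum_\sigma e^{H(Z_\sigma)}},
\qquad
\Phi(H;Z)=H(\cD)-\ln\Big(2^{-m}\sum_\sigma e^{H(Z_\sigma)}\Big).
\]
The \emph{subsample learner} holds $G$ groups and a function $H$, initially zero. It predicts the average of $\langle\psi\rangle_{H,Z}$ over its groups. On an update it adds $\eta s\psi$ to $H$, for a step size $\eta>0$. Its regret is governed by $\Phi$, for which we have a bound that does not depend on $m$.

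\begin{lemma}\label{lem:key}
If $H:\cX^m\to\mathbb R$ is $1$-sensitive and $Z$ consists of $2m$ independent draws from $\cD$, then $\E\,e^{\Phi(H;Z)/10}\le1$.
\end{lemma}

Consequently, when $H$ is chosen adaptively, $\E\Phi$ is at most ten times the information leaked about the group. That leak is about $1/G^2$ per update, so a polylogarithmic number of groups already makes the regret a small fraction of the budget. The argument applies while $H$ remains $1$-sensitive, which allows about $1/\Delta$ updates. A low-sensitivity query, rescaled by $\sqrt m$ and clipped to $[0,1]$, has $\Delta\approx m^{-1/2}$. This is the source of the $\sqrt m$ free failures in the next theorem. The lemma and the theorem are proved in Appendices~\ref{app:key} and~\ref{app:gibbs}.

\begin{theorem}\label{thm:gibbs}
There is an $(m,\gamma,k,F,\beta)$-tester that uses $\tO(M+M^{1/4}\sqrt F/\gamma)$ samples, where $M=m+\gamma^{-2}$.
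\end{theorem}

When the holdout is much larger than $m$, a learner can afford to spend fresh points on linearizing the queries. This gives a complementary bound, proved in Appendix~\ref{app:product}.

\begin{theorem}\label{thm:product}
There is an $(m,\gamma,k,F,\beta)$-tester that uses $\tO\big(m+\gamma^{-2}+\sqrt F/\gamma+(Fm)^{1/3}\gamma^{-4/3}\big)$ samples.
\end{theorem}

\section{Guess and Check for nonlinear queries}\label{sec:gnc}

A tester has a fixed arity, tolerance and horizon, while GnC should need none of these in advance. We therefore keep one tester for each scale. A \emph{class} is a triple $(\hat m,\hat\tau,z)$ in which $\hat m$, $1/\hat\tau$ and $z$ are powers of two in $[1,2n]$. There are $K\le(\log_2n+2)^3$ classes, and each receives its own $\lfloor n/K\rfloor$ holdout points. On these points it runs an $(\hat m,\hat\tau/8,k,F,\beta/K)$-tester with $k=6\cdot2^z/\hat\tau$. Here $F\le k$ is the largest value for which the construction of Theorem~\ref{thm:gibbs} or of Theorem~\ref{thm:product} fits. If no $F\ge1$ fits, the class has no tester.

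Suppose that $\phi$ has low sensitivity and arity $m\in(\hat m/2,\hat m]$. Then $\phi/2$, padded with ignored arguments, is a low-sensitivity query of arity $\hat m$. We write $\mathrm{Test}(\phi,y)$ for the reply of the class's tester to $(\phi/2,y/2)$. It compares $\phi(\cD)$ with $y$ to tolerance $\hat\tau/4$. Algorithm~\ref{alg:gnc} gives the full mechanism.

\begin{algorithm}[ht]
\caption{Guess and Check for low-sensitivity queries}\label{alg:gnc}
\begin{algorithmic}
\REQUIRE Holdout $X_h\in\cX^n$, confidence parameter $\beta$
\FOR{$i=1,2,\dots$}
\STATE Receive $\phi_i$ of arity $m_i$, and the guess $(a_{g,i},\tau_i)$
\STATE Round $m_i$, $1/\tau_i$ and $\log_2(i+1)$ up to powers of two $\hat m$, $1/\hat\tau$ and $z$, and use that class
\STATE If there is no such class or tester, or a test below gets no reply, output $\bot$ for this round
\IF{$\mathrm{Test}(\phi_i,\,a_{g,i}+\frac34\tau_i)$ and $\mathrm{Test}(1-\phi_i,\,1-a_{g,i}+\frac34\tau_i)$ are both \dn}
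\STATE Output $(a_{g,i},\tau_i)$
\ELSE
\STATE Call $\mathrm{Test}(\phi_i,y)$ for $y=1,\,1-\hat\tau/4,\,\dots,\,\hat\tau/4$, until the first \up
\STATE Output $(y,\tau_i)$ for that $y$, or $(0,\tau_i)$ if there was none
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We can now state the main guarantee. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c$ with the following property. For every $n$ and $\beta\in(0,1)$, Algorithm~\ref{alg:gnc} with $X_h\sim\cD^n$ has simultaneous coverage $1-\beta$ for low-sensitivity queries. Moreover, with probability at least $1-\beta$, coverage holds together with both of the following in every round $i$.
\begin{enumerate}
\item[(a)] The output is not $\bot$ whenever $n\ge C\log_2^c(2ni/\beta)\cdot N(m_i,\tau_i,f_i)$, with $N$ as in \eqref{eq:N}.
\item[(b)] If the guess is not wrong and the output is not $\bot$, then the guess is returned unchanged.
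\end{enumerate}
\end{theorem}

\subsection{Arbitrary estimators}

Let $\phi:\cX^m\to\{1,\dots,R\}$ be any estimator with a finite ordered range, and let $\rho\ge1$ be an integer. Write $\phi^-(T)$ and $\phi^+(T)$ for the minimum and maximum of $\phi(T')$ over all $T'$ that differ from $T$ in fewer than $\rho$ positions. The following theorem is proved in Appendix~\ref{app:robust}.

\begin{theorem}\label{thm:robust}
There is a mechanism that uses $(m+m\sqrt{k/\rho})\cdot\mathrm{polylog}(2kR/\beta)$ samples and answers $k$ adaptively chosen estimators so that, with probability at least $1-\beta$, every answer $a_i$ satisfies
\[
\Pr_{T\sim\cD^m}[\phi_i^-(T)\le a_i]>\tfrac14\qquad\text{and}\qquad\Pr_{T\sim\cD^m}[\phi_i^+(T)\ge a_i]>\tfrac14 .
\]
\end{theorem}

In particular, suppose that with probability $3/4$ over a fresh sample, the estimator stays in an interval $I$ under every corruption of fewer than $\rho$ points. Then $a_i\in I$. For $\rho=1$ this is the interquartile guarantee of \citet{FS}, with their sample size up to logarithmic factors. For larger $\rho$, the sample size falls by a factor of order $\sqrt{\min\{\rho,k\}}$.

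\mypar{Discussion}
Our bounds concern sample size only. The subsample learner takes time exponential in its arity, and the logarithmic factors are large. We do not claim an advantage at the moderate sample sizes for which the original GnC was tuned.

\section{Conclusion}

Guess and Check can certify arbitrary low-sensitivity statistics, and a holdout of size $n$ absorbs about $\sqrt n$ wrong guesses before its widths grow by more than logarithmic factors. We have not determined the optimal rate everywhere. For $m\le1/\tau^2$, the bound \eqref{eq:N} matches the lower bound when $f\le1/\tau$ or $f\ge m^2/\tau^2$, and in between it can exceed the lower bound by a factor of up to $\tau^{-1/2}$. We do not know whether $\tO(m+1/\tau^2+\sqrt f/\tau)$ samples always suffice.

\appendix

\section{Additional Preliminaries}\label{app:prelim}

\subsection{Standard inequalities}

We use the following facts \citep{BLM}.
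\begin{itemize}
\item \emph{Bounded differences.} A $\Delta$-sensitive function of $t$ independent variables has variance at most $t\Delta^2/4$. It deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(t\Delta^2)}$.
\item \emph{Donsker--Varadhan.} For bounded $Y$, we have $\E_PY\le\KL(P\|P')+\ln\E_{P'}e^Y$.
\item \emph{Hoeffding's lemma.} If $Y$ lies in an interval of length $1$, then $\ln\E e^{xY}\le x\E Y+x^2/8$.
\end{itemize}
Apply Hoeffding's lemma to the weighted distribution on subsamples. If $g$ takes values in an interval of length $1$, we obtain
\begin{equation}\label{eq:step}
\Phi(H+xg;Z)\ge\Phi(H;Z)+x\big(g(\cD)-\langle g\rangle_{H,Z}\big)-x^2/8 .
\end{equation}
For $m=1$ and a pair $Z=(x_0,x_1)$, we have
\begin{equation}\label{eq:pair}
\Phi(H;Z)=H(\cD)-\frac{H(x_0)+H(x_1)}2-\ln\cosh\delta,\qquad\delta=\frac{H(x_0)-H(x_1)}2 .
\end{equation}
Finally,
\begin{equation}\label{eq:cosh}
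\ln\cosh\delta\ge\tfrac25\min\{\delta^2,|\delta|\}.
\end{equation}
For $|\delta|\le1$ this follows from $\ln\cosh\delta\ge\delta^2/2-\delta^4/12$, and for $|\delta|>1$ it then follows by convexity.

\subsection{Stability of coins}

\begin{lemma}\label{lem:coin}
Let $P,P'$ be the laws of coins with logits $v,v'$, where $|v-v'|\le\eps$, and let $p=P(\mathrm{heads})$.
\begin{enumerate}
\item[(a)] $\KL(P\|P')\le\eps^2/8$. If $\eps\le1/2$, then also $\KL(P\|P')\le p\eps^2$.
\item[(b)] If $\nu\ge1$ and $\nu\eps\le1/10$, then $\E_P\big[(P/P')^\nu\exp(-2\nu^2\eps^2\mathbf 1_{\mathrm{heads}})\big]\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $A(v)=\ln(1+e^v)$, the divergence equals $A(v')-A(v)-A'(v)(v'-v)$. Between $v$ and $v'$ we have $A''\le\min\{1/4,pe^\eps\}$. Both claims follow from Taylor's theorem.

(b) Let $p'=P'(\mathrm{heads})$ and $Y=P'/P-1$. Then $\E_PY=0$, $e^{-\eps}\le1+Y\le e^\eps$, and
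\[
\E_PY^2=\frac{(p'-p)^2}{p(1-p)}=p'(1-p')\big(2\cosh(v-v')-2\big)\le1.11\,p\eps^2 .
\]
Taylor's theorem gives $(1+Y)^{-\nu}\le1-\nu Y+e^{0.3}\nu^2Y^2$. Hence $\E_P(P/P')^\nu\le1+1.5\,p\nu^2\eps^2$. The outcome heads contributes at least $pe^{-\nu\eps}\ge0.9p$ to this expectation. Multiplying that contribution by $e^{-2\nu^2\eps^2}\le1-1.9\nu^2\eps^2$ removes at least $1.7\,p\nu^2\eps^2$.
\end{proof}

\subsection{Replacing one unit of data}\label{app:unit}

Both regret proofs use the following comparison. Fix a level $j<L$ and a \emph{unit} $Z$ of its data, which will be a group or a pair. Let $\omega$ collect all other data and all randomness except the outcomes of the alarm, direction and read coins. Let $\Pi$ be the sequence of those outcomes; its length is bounded. In both applications, $Z$ affects the run only through the logits of these coins. The queries, the learners' functions $H$, and the identity of the next coin are determined by $\omega$ and the earlier outcomes.

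Let $Z'$ be an independent copy of $Z$. Write $\mathbb P$ for the law of $(Z,Z',\omega,\Pi)$ in the real run, and $\mathbb P'$ for its law when the logits are computed from $Z'$ instead. Under $\mathbb P'$, the unit $Z$ is independent of $(\omega,\Pi)$, and therefore of the final functions $H$.

Suppose that replacing $Z$ by $Z'$ changes each prediction of level $j$ by at most $\varsigma$, and put $\eps_0=\lambda\varsigma$. The affected coins are the alarm and direction coins of the links adjacent to level $j$, together with the read coins if $j=1$.

\medskip\noindent\textbf{Fact 1:} The logit of each affected alarm or direction coin changes by at most $\eps_0$. For alarms this is immediate. A direction coin lands heads ($+1$) with probability $\frac12+\bar d_i/(12\theta)\in[\frac14,\frac34]$. Its logit is therefore Lipschitz in $d_i$ with constant $4/(9\theta)\le\lambda$.

\medskip\noindent\textbf{Fact 2:} On every sequence of outcomes, at most $6B_j$ affected alarm and direction coins land heads, and at most $2B$ if $j=1$. Indeed, each successful alarm at link $i$ comes with an update of level $i$, and so does each direction coin at link $i$. Thus link $i$ contributes at most $2B_i$ heads, and $B_{j-1}=2B_j$.

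\section{Proofs}

\subsection{Proof of Lemma \ref{lem:cascade}}\label{app:cascade}

\begin{proof}
(a) There are at most $\sum_jB_j<2B\le4Q$ repairs. Completed scans toss at most $LQ$ alarm coins in total, and each interrupted scan tosses at most $LQ$. So there are at most $5LQ^2$ alarm coins and at most $Q$ read coins. Each errs with conditional probability at most $e^{-\ell}$.

For the anchor, consider a shadow run with the same data and randomness. It treats every alarm at link $L-1$ as tails, and it ends when a direction coin at link $L-1$ is due. Its queries are independent of the anchor's data. By bounded differences, applied either to the tuples or to the individual points, each of them has $|e_L|>\theta/2$ with probability at most $2e^{-\ell}$. Since $B_{L-1}=1$, the real run aborts during the repair in which the two runs first differ. Its queries are therefore among those of the shadow run. Altogether, $\Pr[\cE^c]\le8LQ^2e^{-\ell}=\xi$.

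On $\cE$, an alarm that lands tails has $|d_j|<3\theta$, and one that lands heads has $|d_j|>\theta$. When Settle returns, we thus have $|e_1|\le3\theta(L-1)+\theta/2\le\alpha-\theta$.

(b) Give a repair at link $j$ the weight $2^j$, and let $W$ be the total weight of all repairs. Since $2^jB_j=2B$, we always have $W\le2BL$. Condition on all data and on the history up to a successful alarm at link $j$. The expected contribution of this repair to $\sum_i2^iR_i$ is
\[
\sum_{i=j}^{L-1}2^i\cdot2^{j-i}\cdot\frac{\bar d_i}{6\theta}\,e_i=2^j\Gamma,
\qquad\text{where }\ \Gamma=\frac1{6\theta}\sum_{i=j}^{L-1}\bar d_ie_i .
\]
Always $\Gamma\ge-L/2$. Now suppose that $\cE$ holds. The alarms at links $i>j$ have just landed tails on the same query, so
\[
\bar d_ie_i=(e_i-e_{i+1})e_i\ge\tfrac12(e_i^2-e_{i+1}^2)\qquad(i>j).
\]
At link $j$ we have $|\bar d_j|\ge\theta$, and hence
\[
\bar d_je_j=\bar d_jd_j+\bar d_je_{j+1}\ge\bar d_j^{\,2}+\bar d_je_{j+1}\ge\tfrac12(\theta^2-e_{j+1}^2).
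\]
The sum telescopes, giving $\Gamma\ge(\theta^2-e_L^2)/(12\theta)\ge\theta/16$. Summing over repairs and taking expectations,
\[
\frac\theta{16}\E W-\xi L\cdot2BL\ \le\ \sum_{i<L}2^i\,\E R_i\ \le\ 2BLr .
\]
As $\xi L\le r$, it follows that $\E W\le64BLr/\theta=B/(2L)$.

A repair at link $j\le i$ updates level $i$ with probability $2^{j-i}$. So level $i$ receives at most $2^{-i}\E W\le B_i/(4L)$ updates in expectation. Markov's inequality and a union bound over the levels finish the proof.
\end{proof}

\mypar{Restarts}
Suppose that a run aborts with probability at most $1/2$ against every analyst. Prepare $\lceil\log_2(2/\beta)\rceil$ cascades on disjoint data and use them in turn, passing the pending family to the next cascade after an abort. Earlier runs can be regarded as part of the analyst of the current run. All runs abort with probability at most $\beta/2$. At most two runs are started in expectation, so $\cE$ fails in some started run with probability at most $2\xi\le\beta/2$. Thus, with probability at least $1-\beta$, every family up to the $F$th \up{} is answered by a run in which $\cE$ holds.

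\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

\begin{proof}
First let $m=1$. Adding a constant to $H$ does not change $\Phi$, so assume $H(\cD)=0$. Then $|H|\le1$. Let $v$ be the variance of $H$ under $\cD$. The value $-\Phi$ lies between $H(x_0)$ and $H(x_1)$, so $|\Phi|\le1$ and $\E\Phi^2\le2v$. By \eqref{eq:pair} and \eqref{eq:cosh}, and since $|\delta|\le1/2$,
\[
\E\Phi=-\E\ln\cosh\delta\le-\tfrac25\E\delta^2=-v/5 .
\]
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{\Phi/10}\le1-v/50+2v/100=1$.

For a positive random variable $Y$, write $\|Y\|=(\E Y^{-1/10})^{-10}$. This functional is positively homogeneous, and the reverse Minkowski inequality states that $\|Y+Y'\|\ge\|Y\|+\|Y'\|$. With $S(H)=2^{-m}\sum_\sigma e^{H(Z_\sigma)}$, the lemma is equivalent to $\|S(H)\|\ge e^{H(\cD)}$. We prove this by induction on $m$.

Condition on the first pair $(x_0,x_1)$. Then $S(H)$ is the average of $S(H(x_0,\cdot))$ and $S(H(x_1,\cdot))$, each formed from the other $m-1$ pairs. Let $g(x)=\E_{T\sim\cD^{m-1}}H(x,T)$. The reverse Minkowski inequality and the induction hypothesis give
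\[
\E\big[S(H)^{-1/10}\mid x_0,x_1\big]\le\Big(\frac{e^{g(x_0)}+e^{g(x_1)}}2\Big)^{-1/10}.
\]
The function $g$ is $1$-sensitive and $g(\cD)=H(\cD)$. By the case $m=1$, the right side has expectation at most $e^{-H(\cD)/10}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gibbs}}\label{app:gibbs}

We first prove a statement about families of queries. Call a family $\Psi$ \emph{steep} if at most two of its members have $\psi(\cD)\in(1/8,7/8)$. A \emph{tally} of $\Psi$ is any sum $\sum_{\psi\in\Psi}v_\psi$ with all $v_\psi\in[-1,1]$, in which $v_\psi=1$ whenever $\psi(\cD)\ge3/4$ and $v_\psi=-1$ whenever $\psi(\cD)\le1/4$.

\begin{lemma}\label{lem:steep}
Let $\kappa,\Delta\in(0,1]$ and $1\le F\le Q$. There is a mechanism with $m(1+\kappa\sqrt{F\Delta})\cdot\mathrm{polylog}(2Q/\beta)$ samples that receives adaptively chosen steep families of $\Delta$-sensitive queries of arity $m$, with at most $Q$ queries in total, and satisfies the following with probability at least $1-\beta$. It replies to every family up to its $F$th \up. If it replies \up{}, then some tally of the family exceeds $-1/\kappa$. If it replies \dn{}, then some tally is less than $1/\kappa$.
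\end{lemma}

\begin{proof}
Run the cascade with $\alpha=1/8$, and let $B$ be the least power of two that is at least $\max\{1,\kappa^2F\}$. Level $j<L$ is a subsample learner with
\[
G=\Big\lceil9\lambda\max\big\{1/r,\sqrt{\Delta B/r}\big\}\Big\rceil,\qquad\eta_j=\min\{r,1/(\Delta B_j)\}.
\]
The read coin has logit $\kappa\ell V$, where
\[
V=\sum_{\psi\in\Psi}\clip_{[-1,1]}\big(8P_1(\psi)-4\big).
\]
On $\cE$, Lemma~\ref{lem:cascade}(a) shows that $V$ is a tally, and the read coin does not err. This gives the claimed implications. Since $L$, $\lambda$, $1/\theta$ and $1/r$ are polylogarithmic, the sample size is as stated, including the anchor and the restarts. By Lemma~\ref{lem:cascade}(b) and the restart argument, it remains to show that $\E R_j\le rB_j$.

\emph{Leakage.} Apply Appendix~\ref{app:unit} with $Z$ one group of level $j$. Here $\varsigma=1/G$ and $\eps_0=\lambda/G\le1/2$. By the chain rule, $\KL(\mathbb P\|\mathbb P')$ is the expected sum, under $\mathbb P$, of the divergences of the individual coins. The expected sum of the conditional probabilities of heads equals the expected number of heads. So by Lemma~\ref{lem:coin}(a) and Facts~1 and~2, the alarm and direction coins contribute at most $6B_j\eps_0^2$, and at most $2B\eps_0^2$ when $j=1$.

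For $j=1$ we must add the reads. Call a read \emph{accurate} if $|e_1|\le1/8$ for all $\psi\in\Psi$, with predictions computed from $Z$. This is determined before the coin is tossed. At an accurate read, steepness puts all but two predictions outside $(1/4,3/4)$. Since $G\ge8$, they remain outside $(3/8,5/8)$ when $Z'$ replaces $Z$. Thus at most two terms of $V$ change, and the logit changes by at most $16\kappa\ell/G\le\kappa\eps_0$. At most $F$ reads land heads, so accurate reads contribute at most $F\kappa^2\eps_0^2\le B\eps_0^2$.

At any read, the logit changes by at most $8\kappa\ell|\Psi|/G\le|\Psi|\eps_0$. Inaccurate reads occur only outside $\cE$, and $\sum|\Psi|^2\le Q^2$. They therefore contribute at most $\xi Q^2\eps_0^2\le\eps_0^2$. We conclude that for every $j<L$,
\[
\KL(\mathbb P\|\mathbb P')\le6B_j\eps_0^2 .
\]

\emph{Regret.} Let $H$ be the final function of level $j$. On every sequence of outcomes, its sensitivity is at most $\eta_j\Delta B_j\le1$. Under $\mathbb P'$ it is independent of $Z$, so Lemma~\ref{lem:key} gives $\E_{\mathbb P'}e^{\Phi(H;Z)/10}\le1$. By the Donsker--Varadhan inequality,
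\[
\E\,\Phi(H;Z)\le60B_j\eps_0^2 .
\]
On the other hand, $\Phi(0;Z)=0$. Summing \eqref{eq:step} over the updates shows that the average of $\Phi(H;Z)$ over the groups is at least $\eta_jR_j-\eta_j^2B_j/8$. Our choice of $G$ ensures $\eps_0^2\le r\eta_j/81$. Therefore
\[
\E R_j\le\frac{60B_j\eps_0^2}{\eta_j}+\frac{\eta_jB_j}8\le\Big(\frac{60}{81}+\frac18\Big)rB_j\le rB_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
Put
\[
M'=m\Big\lceil\frac{81}{m\gamma^2}\Big\rceil\le81M,\qquad w=\frac3{\sqrt{M'}}\le\frac\gamma3,\qquad U=\lceil1/w\rceil+1 .
\]
A pair $(\phi,y)$ with $y\notin[0,1]$ can be answered without data, so assume $y\in[0,1]$. Let $q:\cX^{M'}\to[0,1]$ be the average of $\phi$ over $M'/m$ disjoint blocks. It is $(1/M')$-sensitive and $q(\cD)=\phi(\cD)$. Form the family
\[
\psi_u=\clip_{[0,1]}\Big(\frac{q-y}w-u+\frac12\Big),\qquad u=-U,\dots,U .
\]
Each member is $\Delta$-sensitive with $\Delta=1/(M'w)=1/(3\sqrt{M'})$.

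Let $t=(\phi(\cD)-y)/w$, so that $|t|\le U-1$. The variance of $q$ is at most $1/(4M')$, so $|q-\phi(\cD)|\le w/2$ with probability at least $8/9$. It follows that $\psi_u(\cD)\ge8/9$ for the $U+\lfloor t\rfloor$ indices $u\le t-1$, and that $\psi_u(\cD)\le1/9$ for the $U-\lceil t\rceil$ indices $u\ge t+1$. At most two indices remain. Hence the family is steep, and each of its tallies is within $3$ of $2t$.

Submit these families to the mechanism of Lemma~\ref{lem:steep}, with arity $M'$, $\kappa=w/\gamma$ and $Q=k(2U+1)$. The reply \up{} implies $2t+3>-\gamma/w$, that is,
\[
2(\phi(\cD)-y)>-\gamma-3w\ge-2\gamma .
\]
Symmetrically, \dn{} implies $\phi(\cD)<y+\gamma$. The number of samples is
\[
\tO\big(M'(1+\kappa\sqrt{F\Delta})\big)=\tO\big(M+M^{1/4}\sqrt F/\gamma\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:product}}\label{app:product}

Here the learner's functions need not stay $1$-sensitive. We use the following substitute for Lemma~\ref{lem:key}.

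\begin{lemma}\label{lem:pair}
Let $H:\cX\to\mathbb R$ be bounded, $Z\sim\cD^2$, and $0\le\eps\le1/20$. Then $\Phi=\Phi(H;Z)$ satisfies $\E[\Phi+2\eps|\Phi|]\le12\eps^2$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\E|H(x_0)-H(\cD)|\le2\E|\delta|$. So \eqref{eq:pair} gives $\E\Phi=-\E\ln\cosh\delta$ and $\E|\Phi|\le2\E|\delta|+\E\ln\cosh\delta$. With \eqref{eq:cosh},
\[
\E[\Phi+2\eps|\Phi|]\le\E\big[4\eps|\delta|-\tfrac13\min\{\delta^2,|\delta|\}\big].
\]
The expression in brackets is negative for $|\delta|\ge1$, and at most $12\eps^2$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Run the cascade with $\Delta=1/m$, $\alpha=\gamma$, $Q=k$, and $B$ the least power of two that is at least $F$. For a pair $(\phi,y)$, submit the family $\{\phi\}$ and use the read logit $\lambda(P_1(\phi)-y)$. On $\cE$, the reply \up{} implies $P_1(\phi)>y-\theta$, and hence $\phi(\cD)>y-\gamma$ by Lemma~\ref{lem:cascade}(a). The reply \dn{} is symmetric. By the restart argument, it suffices to give learners for which a run aborts with probability at most $1/2$.

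\emph{The learner.} Let $G$ be the least positive integer with
\begin{equation}\label{eq:G}
mG\ge\max\Big\{400\ell\lambda\sqrt B,\ \ 100\ell\lambda/r,\ \ \big(8\cdot10^4L\ell^2\lambda^2Bm/r^2\big)^{1/3}\Big\}.
\end{equation}
Level $j$ holds $m$ \emph{pools} of $2G$ pairs each, and a reserve of $G$ further $m$-tuples. This is $5mG$ points, so the total sample size is as claimed. Each pool is given an independent uniformly random order, and initially all its pairs are \emph{live}.

Pool $b$ has a function $H_b:\cX\to\mathbb R$, initially zero. It defines a distribution $\mu_b$: choose a uniformly random live pair, and then choose one of its two points with probability proportional to $e^{H_b}$. The prediction $P_j(\psi)$ is the mean of $\psi$ under $\mu_1\otimes\dots\otimes\mu_m$.

An update $(\psi,s)$ is \emph{executed} with probability $\pi=\min\{1,G/(8LB_j)\}$, and otherwise ignored. In either case it counts toward $B_j$ and $R_j$. An execution has three steps.
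\begin{enumerate}
\item Take an unused reserve tuple $T$. In each pool $b$, take the first live pair in the order, and choose one of its points $T'_b$ with probability proportional to $e^{H_b}$.
\item Add $rsg_b$ to each $H_b$, where $g_b(x)=m\,\psi(T_1,\dots,T_{b-1},x,T'_{b+1},\dots,T'_m)$.
\item Retire the $m$ pairs that were used.
\end{enumerate}
Since $\psi$ is $(1/m)$-sensitive, each $g_b$ takes values in an interval of length $1$. The learner aborts the run after $G$ executions. By Markov's inequality this has probability at most $\pi B_j/G\le1/(8L)$ for each level, and at most $1/8$ in total. By Lemma~\ref{lem:cascade}(b), it remains to show that $\E R_j\le rB_j$.

\emph{Growth of the potential.} Let $\Lambda$ be the average of $\Phi(H_b;Z)$ over all pools $b$ and their live pairs $Z$. Initially $\Lambda=0$. Consider an execution. Condition on the contents of the pools and on the history, but not on the order of the live pairs or on the unused reserve. The run so far has used neither of these. So the pairs to be retired are independent and uniform among the live ones, and $T\sim\cD^m$ is independent of $T'\sim\mu_1\otimes\dots\otimes\mu_m$. Changing one coordinate at a time from $\mu_b$ to $\cD$ gives the telescoping identity
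\[
\frac1m\sum_{b=1}^m\E\Big[g_b(\cD)-\E_{x\sim\mu_b}g_b(x)\Big]=\psi(\cD)-P_j(\psi)=e_j .
\]
The function $g_b$ is independent of which pair retires from pool $b$. Retirement therefore does not change the expected average of $\Phi(H_b+rsg_b;\cdot)$ over that pool. By \eqref{eq:step}, the execution increases $\Lambda$ by at least $rse_j-r^2/8$ in conditional expectation. At the end of the run we thus have
\begin{equation}\label{eq:grow}
\E\Lambda\ge\pi r\,(\E R_j-rB_j/8).
\end{equation}

\emph{Upper bound on the potential.} At the end of the run, the last pair in the order of a pool is uniform among its live pairs. So it suffices to bound $\E\Phi(H_b;Z)$, where $Z$ is the last pair of pool $b$. This pair is never retired, so it affects only the logits, and Appendix~\ref{app:unit} applies. Replacing it changes $\mu_b$ by at most $1/G$ in total variation, and each prediction by at most $\varsigma=1/(mG)$. Put
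\[
\eps_0=\frac\lambda{mG},\qquad\eps=20\ell\eps_0\sqrt{B_j},\qquad\nu=\frac1{10\eps_0\sqrt{B_j}} .
\]
By \eqref{eq:G}, $\eps\le1/20$ and $\nu\ge1$; also $\nu\eps_0\le1/10$.

Every affected logit, including those of the reads, changes by at most $\eps_0$. Since $F\le B$, at most $6B_j$ affected coins land heads. Multiplying the inequalities of Lemma~\ref{lem:coin}(b) along the run gives
\[
\E_{\mathbb P}\big(d\mathbb P/d\mathbb P'\big)^\nu\le e^{12\nu^2\eps_0^2B_j}=e^{0.12}.
\]
As $\nu\eps=2\ell$, Markov's inequality gives $\mathbb P[d\mathbb P/d\mathbb P'>e^\eps]\le e^{-\ell}$. The same holds with $\mathbb P$ and $\mathbb P'$ exchanged.

Write $\Phi=\Phi(H_b;Z)$, and note that $|\Phi|\le rB_j$. Treating the positive and negative parts separately,
\begin{align*}
\E_{\mathbb P}\Phi&\le e^\eps\,\E_{\mathbb P'}\Phi^+-e^{-\eps}\,\E_{\mathbb P'}\Phi^-+2rB_je^{-\ell}\\
&\le\E_{\mathbb P'}\big[\Phi+2\eps|\Phi|\big]+2rB_je^{-\ell}\ \le\ 12\eps^2+2rB_je^{-\ell}.
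\end{align*}
The last step is Lemma~\ref{lem:pair}, which applies because $Z$ and $H_b$ are independent under $\mathbb P'$.

The last two conditions in \eqref{eq:G} give $24\eps^2\le r^2\min\{B_j,G/(8L)\}=r^2\pi B_j$. Also $\pi\ge1/(16LQ)$, so $e^{-\ell}\le\pi r/16$ by \eqref{eq:params}. Substituting into \eqref{eq:grow},
\[
\E R_j\le\frac{12\eps^2}{\pi r}+\frac{2B_je^{-\ell}}\pi+\frac{rB_j}8\le\Big(\frac12+\frac18+\frac18\Big)rB_j\le rB_j .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The testers use disjoint data, so each of them may regard the others as part of its analyst. By a union bound, all of them meet their guarantees with probability at least $1-\beta$. We work on this event. A round makes at most $2+4/\hat\tau\le6/\hat\tau$ tests, and a class with parameter $z$ serves only rounds $i<2^z$. So no tester receives more than its $k$ pairs.

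Each call to Test has tolerance $\hat\tau/4\le\tau_i/4$. If both initial tests reply \dn{}, then $|\phi_i(\cD)-a_{g,i}|<\tau_i$. Otherwise, let $y$ be the value output after the scan. Either $y=0$ or the test at $y$ replied \up{}, so $\phi_i(\cD)>y-\hat\tau/4$. Either $y=1$ or the test at $y+\hat\tau/4$ replied \dn{}, so $\phi_i(\cD)<y+\hat\tau/2$. This proves coverage.

If either initial test replies \up{}, then $|\phi_i(\cD)-a_{g,i}|>\tau_i/2$, and the guess is wrong. This proves (b). It also shows that \up{} occurs only in rounds with a wrong guess, and at most three times in each.

Round $i$ is therefore answered if its class exists and has $F\ge3f_i+1$. Note that $3f_i+1\le k$. For large enough $C$ and $c$, the hypothesis of (a) implies that $m_i$, $1/\tau_i$ and $\log_2(i+1)$ are at most $n$, so the class exists. Since $z\le2\log_2(i+1)$, the logarithms of $k$, $\hat m$, $1/\hat\tau$ and $K/\beta$ are all $O(\log(2ni/\beta))$. Moreover,
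\[
N(\hat m,\hat\tau/8,3f_i+1)=O\big(N(m_i,\tau_i,f_i)\big),
\]
where for $f_i=0$ we use $M^{1/4}/\tau\le M$. By Theorems~\ref{thm:gibbs} and~\ref{thm:product}, a tester with $F=3f_i+1$ fits into $\lfloor n/K\rfloor$ points once $C$ and $c$ are large enough. The class uses the largest $F$ that fits, which proves (a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}\label{app:robust}

\begin{proof}
For $A\subseteq\cX^m$, let $d_\rho(T,A)$ be the minimum of $\rho$ and the Hamming distance from $T$ to $A$, with $d_\rho(T,\emptyset)=\rho$. Given an estimator $\phi$ and $y\in\{1,\dots,R-1\}$, define
\[
\psi_y(T)=\frac12+\frac{d_\rho(T,\{\phi\le y\})-d_\rho(T,\{\phi>y\})}{2\rho}.
\]
This is a $(1/\rho)$-sensitive query. It equals $1$ exactly when $\phi^-(T)>y$, and it equals $0$ exactly when $\phi^+(T)\le y$.

Use Lemma~\ref{lem:steep} with $\kappa=1$, $\Delta=1/\rho$, $F=k$ and $Q=kR$, which requires the stated number of samples. A family with a single member $\psi$ is always steep. For such a family, \up{} implies $\psi(\cD)>1/4$ and \dn{} implies $\psi(\cD)<3/4$.

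Submit $\{\psi_y\}$ for $y=R-1,\dots,1$. Answer $a=y+1$ at the first \up{}, or $a=1$ if there is none. Each estimator uses at most one \up{}, so all $k$ are answered. If $a>1$, then $\Pr[\phi^+(T)\ge a]\ge\psi_{a-1}(\cD)>1/4$. If $a<R$, then $\Pr[\phi^-(T)>a]\le\psi_a(\cD)<3/4$. When $a=1$ or $a=R$, the corresponding inequality is trivial.
\end{proof}

\end{document}
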